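\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage[square]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\MMS}{\mathrm{MMS}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\supp}{supp}

\title{Maximin Shares for Divisible Goods without Convexity:\\
$n+m-1$ Parts Are Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ agents who share $m$ homogeneous divisible goods. Valuations are non-decreasing and upper semicontinuous, and are otherwise arbitrary: they may have thresholds, increasing returns, and any pattern of complements and substitutes. Even when values add up across goods, no fraction of the maximin share (MMS) above $1/n$ can be guaranteed. We show that every agent can nevertheless receive her \emph{full} maximin share for $n+m-1$ parts, and that $n+m-1$ is the smallest such number for all $n\ge2$ and $m\ge1$. Given the agents' rational partitions, the allocation can be found in polynomial time. For continuous valuations, an allocation exists that meets this guarantee, is exactly envy-free (EF), and cannot be strictly improved for all agents using less than an $\frac{n}{n+m-1}$ fraction of the goods. For $2\le m\le n$, an efficiency loss of order $m/n$ is unavoidable under EF alone. The existence results follow from an equilibrium lemma that needs no convexity and allows no excess demand. Finally, if complementarities have degree at most $r$, then for any number of goods every agent can get a $1-O(rn/d)$ fraction of her maximin share for $d$ parts. This loss is optimal up to a constant factor for $n\ge2$ and $d\ge rn$.
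\end{abstract}

\section{Introduction}

Many allocation problems involve a large group of agents and a short list of divisible resources. The classical solution is a competitive equilibrium from equal incomes. If preferences are continuous, strictly monotone and convex, this equilibrium exists and is \emph{envy-free} (EF) and \emph{Pareto optimal} (PO)~\citep{Varian74}. It also gives each of the $n$ agents her \emph{maximin share} (MMS), which is the value she could secure by cutting the resources into $n$ parts and picking last. In practice, however, preferences are often far from convex.
\begin{itemize}
\item \textbf{Computing clusters.} A job runs only if it has enough memory and enough processors at the same time. It may have several workable configurations whose average is useless.
\item \textbf{Laboratory time.} A group can carry out its experiment with ten days on one instrument or six days on another, but not with half of each.
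\item \textbf{Stocks of identical items.} Vehicles, pallets and course seats are useful only in whole units, and often only in particular combinations.
\end{itemize}

Without convexity the classical guarantees fail. EF and PO can be incompatible~\citep{Varian74}, and maximin shares can be infeasible with two agents and two goods~\citep{BM23}. \citet{AHLZ26} recently showed how severe the second failure is. Even if values add up across goods and each good has a single threshold, some agent may be held to $1/n$ of her maximin share. They gave a $\frac1{2n-1}$ guarantee when values add up across goods, and proposed general functions of the whole bundle as a direction for further work. For such functions no positive fraction of the maximin share is achievable (Theorem~\ref{thm:impossible}).

\emph{How much of the fairness and efficiency of convex markets survives when valuations may be any monotone functions of the amounts received?}

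\subsection{Our Contributions}

Our answer is that giving up convexity costs as much as admitting $m-1$ additional agents, where $m$ is the number of goods. Throughout, valuations are non-decreasing and upper semicontinuous. The latter condition says that an agent who exactly meets a threshold enjoys its benefit.

In Section~\ref{sec:mms} we study the \emph{$1$-out-of-$d$} maximin share, for which an agent cuts the goods into $d$ parts instead of $n$~\citep{Budish11}. Our main result, Theorem~\ref{thm:main}, can be stated without valuations.
\begin{quote}
\emph{If each of $n$ agents cuts $m$ divisible goods into $n+m-1$ parts, in any way she likes, then all agents can simultaneously receive one of their own parts.}
\end{quote}
Hence a $1$-out-of-$(n+m-1)$ MMS allocation always exists. For example, each of $1000$ users of three resources can have what she could secure by cutting the resources into $1002$ parts. The number $n+m-1$ is optimal for all $n\ge2$ and $m\ge1$, already for the threshold valuations of \citeauthor{AHLZ26} (Theorem~\ref{thm:impossible}). Given rational partitions, the parts can be selected in polynomial time (Theorem~\ref{thm:algorithm}). For separable piecewise-linear valuations this gives a fully polynomial-time approximation scheme.

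When $m$ is large, we obtain a guarantee that does not depend on $m$. If complementarities have degree at most $r$, every agent can get a $1-36rn/d$ fraction of her $1$-out-of-$d$ share. A loss of order $rn/d$ is necessary for $n\ge2$ and $d\ge rn$ (Theorem~\ref{thm:many}). Valuations that add up across goods have $r=1$.

In Section~\ref{sec:ef} we turn to envy and efficiency. For continuous valuations, there are prices at which each agent buys a favorite bundle with a budget of $1$, no good is over-demanded, and the entire supply is worth $n+m-1$. As a result, one allocation is exactly EF, $1$-out-of-$(n+m-1)$ MMS, and efficient up to an $\frac{m-1}{n+m-1}$ fraction of the resources (Theorem~\ref{thm:ef}). For $2\le m\le n$, envy-freeness alone can force a loss of $\Omega(m/n)$ (Theorem~\ref{thm:eflower}). With envy-freeness relaxed by one item, the positive result extends to indivisible items of $m$ types (Corollary~\ref{cor:copies}).

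\subsection{Related Work}

The closest papers are those of \citet{AHLZ26} and \citet{BM23}. The first concerns multiplicative approximations with $d=n$. The second shows that, for continuous utilities, an agent can be guaranteed the best part of her \emph{worst} partition, and it improves on this for monotone utilities by bidding rules. Our lower bound on the number of parts extends a conflict that appears in both papers, between an agent who wants some of every good and agents who want a large piece of one good. Lotteries over allocations of homogeneous goods with non-linear valuations were studied by \citet{FT14} and \citet{CGPS22}.

For indivisible items, \citet{Budish11} obtains $1$-out-of-$(n+1)$ maximin shares and envy-freeness up to one item from an approximate equilibrium, in which goods may be over-demanded. The equilibria of \citet{NTV25} also exceed capacities ex post. Our allocations never exceed the supply. With exact feasibility, $n+O(\log^2n)$ parts suffice for additive valuations over indivisible items~\citep{FG26}. For general monotone valuations, exact MMS allocations are guaranteed only up to $n+\Theta(\log n)$ items in total~\citep{Feige26}.

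Approximate equilibria of non-convex economies go back to \citet{Starr69}, who used the Shapley--Folkman lemma to bound the error independently of the number of agents. \citet{Anderson82} measured excess demand by its market value, obtained bounds that do not depend on preferences, and constructed allocations in which traders give up a small proportion of their demand. \citet{MW22} restore feasibility in non-convex markets with transfers by means of a price markup. Our equilibrium lemma builds on the ideas of counting exceptional bundles and of measuring them by market value. To our knowledge, its combination of exact feasibility, exact individual optimization and an optimal constant is new, as are its consequences for maximin shares. We credit further tools where we use them.

\section{Preliminaries}

Write $[t]=\{1,\dots,t\}$. There are agents $N=[n]$ and divisible goods $M=[m]$, each in unit supply. A \emph{bundle} is a vector $x\in[0,1]^m$. The all-ones vector is $\one$, and inequalities between vectors hold coordinatewise. A \emph{$d$-partition} is a list of $d$ bundles, called \emph{parts}, that sum to $\one$. An \emph{allocation} $A=(A_1,\dots,A_n)$ is an $n$-partition. A \emph{partial allocation} only needs to satisfy $\sum_iA_i\le\one$.

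Agent $i$ has a valuation $v_i\colon[0,1]^m\to\R_{\ge0}$ with $v_i(0)=0$. We always assume that $v_i$ is non-decreasing and \emph{upper semicontinuous}, meaning that $\{x:v_i(x)\ge t\}$ is closed for every $t$. Such a function attains its maximum on every non-empty compact set.

A valuation is \emph{separable} if $v_i(x)=\sum_g v_i(g,x_g)$ for non-decreasing functions with $v_i(g,0)=0$. Following \citet{AHLZ26}, a separable valuation is
\begin{itemize}
\item \emph{piecewise-linear} if each $v_i(g,\cdot)$ consists of finitely many linear pieces, where jumps are allowed and the upper value is taken at a jump;
\item \emph{one-breakpoint piecewise-constant} if each $v_i(g,\cdot)$ is zero below a threshold and constant from the threshold on.
\end{itemize}
We do not assume separability unless we say so.

\section{Maximin Share Guarantee}\label{sec:mms}

\begin{definition}[$1$-out-of-$d$ MMS]
Let $\MMS_i(d)$ be the maximum of $\min_{k\in[d]}v_i(x^k)$ over all $d$-partitions $(x^1,\dots,x^d)$. A (partial) allocation $A$ is \emph{$1$-out-of-$d$ MMS} if $v_i(A_i)\ge\MMS_i(d)$ for all $i\in N$.
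\end{definition}

The maximum exists by upper semicontinuity. Merging two parts shows that $\MMS_i(d)$ is non-increasing in $d$. Leftover goods can be given to anyone, so in this section it is enough to find partial allocations.

\begin{example}
Let $n=m=2$, $v_1(x)=\min\{x_1,x_2\}$ and $v_2(x)=\max\{x_1,x_2\}$. The shares $\MMS_1(2)=\frac12$ and $\MMS_2(2)=1$ cannot both be met~\citep{BM23}. With $n+m-1=3$ parts, the shares are $\frac13$ and $\frac12$. Give each agent a budget of $1$ and price each good at $\frac32$, so that the supply is worth $3$. Then $(\frac13,\frac13)$ is a best purchase for agent~$1$ and $(\frac23,0)$ is a best purchase for agent~$2$. These bundles fit together and meet both shares, and neither agent envies the other.
\end{example}

\subsection{General Valuations}

We first show that fewer than $n+m-1$ parts do not suffice.

\begin{theorem}\label{thm:impossible}
Let $n\ge2$, $m\ge1$ and $d=n+m-2$. Some instance with one-breakpoint piecewise-constant valuations has no $1$-out-of-$d$ MMS allocation. With general valuations, there is an instance in which $\MMS_i(d)>0$ for all $i$, but every allocation gives some agent value zero.
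\end{theorem}

\begin{proof}
Since $d\ge m$, there are positive integers $k_1,\dots,k_m$ with sum $d$. Agent~$1$ gains $1$ from each good of which she holds at least $1/d$, so $\MMS_1(d)=m$. Every other agent $i$ gains $1$ from each good $g$ of which she holds at least $1/k_g$, so $\MMS_i(d)\ge1$.

If agent~$1$ gets her share, she holds a positive amount of every good. Good $g$ can then meet the threshold of at most $k_g-1$ other agents. Since $\sum_g(k_g-1)=n-2$, one of the other $n-1$ agents gets value zero. For the second claim, replace $v_1$ by $v_1(x)=\min_gx_g$.
\end{proof}

One more part is enough. We prove this in a form that also allows unequal entitlements.

\begin{theorem}\label{thm:main}
Suppose that each agent $i$ specifies a $d_i$-partition, where
\[
\sum_{i\in N}\frac1{d_i}+\frac{m-1}{\min_id_i}\le1.
\]
Then there is a partial allocation that gives every agent a part of her own partition. In particular, a $1$-out-of-$(n+m-1)$ MMS allocation exists for all non-decreasing upper semicontinuous valuations.
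\end{theorem}

The theorem rests on the following equilibrium lemma. One should think of $D_i(p)$ as the set of bundles that agent $i$ is willing to buy at prices $p$ with budget $b_i$. These sets need not be convex or connected.

\begin{lemma}\label{lem:market}
Let $b_1,\dots,b_n\in(0,1]$ have sum $B\ge1$, and let
\[
P=\{p\in\R^m: p\ge\one,\ p\cdot\one=B+m-1\}.
\]
For each $i\in N$, let $D_i\subseteq P\times[0,1]^m$ be closed. Suppose that for every $p\in P$, the set $D_i(p)=\{x:(p,x)\in D_i\}$ is non-empty and all its members satisfy $p\cdot x\le b_i$. Then there are $p\in P$ and bundles $A_i\in D_i(p)$ with $\sum_iA_i\le\one$.
\end{lemma}

The difficulty is that a small change in prices can make all agents switch bundles at once. We therefore show the agents slightly different roundings of the prices, so that they switch one at a time. The roundings are those of the edgewise subdivision of a simplex~\citep{EG00}. Near any price vector, the agents then use at most $n+m-1$ bundles in total. Even all of these bundles together cost too little to exceed the supply of every good.

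\begin{proof}
Fix arbitrary choices $f_i(p)\in D_i(p)$. Let $K$ be a positive integer and $\varepsilon=2n/K$.

\paragraph{Step 1: Staggered prices.}
Consider the simplex
\[
Z=\{z\in\R^{m+1}:0=z_0\le z_1\le\dots\le z_m=nK\}.
\]
The map $q$ with $q_g(z)=(z_g-z_{g-1})/(nK)$ is an affine bijection from $Z$ to the standard simplex in $\R^m$. Put $\pi(z)=\one+(B-1)q(z)\in P$. For an integer point $z\in Z$, define agent $i$'s rounding $R_i(z)\in Z$ and the total demand $S(z)$ by
\[
R_i(z)_g=n\left\lfloor\frac{z_g+i-1}{n}\right\rfloor\quad(0\le g\le m),
\qquad S(z)=\sum_{i\in N}f_i\bigl(\pi(R_i(z))\bigr).
\]
Rounding moves each coordinate by at most $n-1$. So if $\zeta\in Z$ and $\|\zeta-z\|_\infty\le1$, then $\pi(\zeta)$ and $\pi(R_i(z))$ differ by at most $2(B-1)/K\le\varepsilon$ in each coordinate. All prices are at least $1$, and hence
\begin{equation}\label{eq:close}
\pi(\zeta)\cdot f_i\bigl(\pi(R_i(z))\bigr)\le(1+\varepsilon)b_i.
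\end{equation}
We claim that $S(z)\le(1+\varepsilon)\one$ for some integer point $z\in Z$. Suppose not, and label each integer point $z$ with a good $\ell(z)$ such that $S(z)_{\ell(z)}>1+\varepsilon$.

\paragraph{Step 2: A fixed point.}
Take the standard Freudenthal--Kuhn triangulation of $Z$. Its vertices are the integer points of $Z$. The vertices of any cell can be ordered as $z^1\le\dots\le z^T$ with $z^T-z^1\in\{0,1\}^{m+1}$. Map each vertex $z$ to the unit vector $e_{\ell(z)}$, and extend linearly on each cell. This gives a continuous map $\varphi$ from $Z$ to the standard simplex. Brouwer's theorem, applied to $q^{-1}\circ\varphi$, gives a point $\zeta$ with $q(\zeta)=\varphi(\zeta)$.

Write $\zeta$ as a convex combination, with positive coefficients, of vertices $z^1\le\dots\le z^T$ of one cell. Let $G=\{g:q_g(\zeta)>0\}$ and $k=|G|\ge1$. Then:
\begin{enumerate}[label=(\alph*)]
\item every $g\in G$ is the label of some $z^t$, because $\varphi_g(\zeta)>0$;
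\item for $g\in M\setminus G$ we have $z^t_g=z^t_{g-1}$ for all $t$, because a positive combination of the non-negative numbers $q_g(z^t)$ is zero.
\end{enumerate}

\paragraph{Step 3: Counting bundles.}
By (b), the indices $0,\dots,m$ split into $k+1$ intervals such that each $z^t$ is constant on each interval. The values on the first and last intervals are always $0$ and $nK$. Along the chain $z^1,\dots,z^T$, the value on each of the other $k-1$ intervals changes at most once, from some integer $a$ to $a+1$. Such a change affects $R_i$ only if $n$ divides $a+i$, which holds for exactly one agent $i$. The sets $V_i=\{R_i(z^t):t\in[T]\}$ therefore satisfy $\sum_i(|V_i|-1)\le k-1$. Since $b_i\le1$,
\begin{equation}\label{eq:count}
\sum_{i\in N}b_i|V_i|\le B+k-1.
\end{equation}
Let $W=\sum_i\sum_{y\in V_i}f_i(\pi(y))$. By \eqref{eq:close} and \eqref{eq:count},
\[
\pi(\zeta)\cdot W\le(1+\varepsilon)(B+k-1).
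\]
On the other hand, $W\ge S(z^t)$ for every $t$. By (a), $W_g>1+\varepsilon$ for all $g\in G$, and so
\[
\pi(\zeta)\cdot W>(1+\varepsilon)\sum_{g\in G}\pi_g(\zeta)=(1+\varepsilon)(k+B-1).
\]
This contradiction proves the claim.

\paragraph{Step 4: The limit.}
For each $K$ we have obtained pairs $(p^i,x^i)\in D_i$ with $\sum_ix^i\le(1+\varepsilon)\one$ and $\|p^i-p^j\|_\infty\le2\varepsilon$ for all $i,j$. Let $K\to\infty$ along a subsequence on which all these vectors converge. The prices have a common limit $p$. Since each $D_i$ is closed, the limits $A_i$ of the bundles satisfy $A_i\in D_i(p)$, and $\sum_iA_i\le\one$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $d_0=\min_id_i$ and $b_i=d_0/d_i$. Then $B\ge1$, and the hypothesis says that $B+m-1\le d_0$. Let $D_i(p)$ consist of the parts of agent $i$'s partition that cost at most $b_i$. Her cheapest part costs at most $(B+m-1)/d_i\le b_i$, so $D_i(p)$ is non-empty. The set $D_i$ is a finite union of closed sets. Lemma~\ref{lem:market} now gives the first claim. For the second, take $d_i=n+m-1$ and partitions that attain $\MMS_i(n+m-1)$.
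\end{proof}

\subsection{A Polynomial-Time Algorithm}

Let $d=n+m-1$. We now give a second, constructive proof of the case $d_1=\dots=d_n=d$.

\begin{theorem}\label{thm:algorithm}
Suppose that each agent $i$ submits a finite list $X_i$ of rational bundles, some convex combination of which is at most $\frac1d\one$. For instance, $X_i$ may be a rational $d$-partition. Then bundles $A_i\in X_i$ with $\sum_iA_i\le\one$ can be found in polynomial time.
\end{theorem}

If $m=1$, give each agent her smallest bundle. Assume from now on that $m\ge2$. A \emph{fractional selection} is a vector $z=(z_{i,x})_{i\in N,x\in X_i}\ge0$ with $\sum_xz_{i,x}=1$ for all $i$. Its \emph{load} is $y(z)=\sum_{i,x}z_{i,x}x$. Algorithm~\ref{alg} holds back a reserve of each of the first $m-1$ goods and spends it on rounding errors. The reserves come from the following program over fractional selections $z$ and vectors $\sigma\in\R^{m-1}_{>0}$:
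\begin{equation}\label{eq:program}
\max\ \sum_{g<m}\ln\sigma_g\qquad\text{subject to}\qquad y_g(z)+\sigma_g\le1\ \ (g<m),\qquad y_m(z)\le1.
\end{equation}
It is feasible with $\sigma_g=(m-1)/d$. An optimum $(z^*,\sigma^*)$ exists, because $\sigma_g\le1$ and the objective tends to $-\infty$ if some $\sigma_g$ tends to $0$. By strict concavity, $\sigma^*$ is unique.

\begin{algorithm}[t]
\caption{Selecting one bundle from each list}\label{alg}
\DontPrintSemicolon
\KwIn{Lists $X_1,\dots,X_n$ whose coordinates have common denominator $Q$.}
\KwOut{Bundles $A_i\in X_i$ with $\sum_iA_i\le\one$.}
Set $\eta=1/(2Q)$. Compute a rational $s$ with $\sigma_g^*\le s_g\le\sigma_g^*+\eta$ for all $g<m$.\;
Delete every bundle $x$ with $\sum_{g<m}x_g/s_g>1$.\;
Find a fractional selection $z$ with $y_g(z)\le1+\eta-s_g$ for $g<m$ and $y_m(z)\le1$.\;
Round $z$ by Lemma~\ref{lem:round} and return the selected bundles.\;
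\end{algorithm}

\begin{lemma}\label{lem:reserve}
We have $\sigma^*_g\ge1/d$ for all $g<m$. If $z^*_{i,x}>0$, then $\sum_{g<m}x_g/\sigma^*_g\le1$.
\end{lemma}

\begin{proof}
The constraints of \eqref{eq:program} are linear, so the Karush--Kuhn--Tucker conditions hold. Let $p\in\R^m_{\ge0}$ be the multipliers of the $m$ displayed constraints. Then $p_g=1/\sigma_g^*$ for $g<m$. Moreover, $z^*_{i,x}>0$ only if $p\cdot x$ equals $c_i=\min_{x'\in X_i}p\cdot x'$. The assumption on $X_i$ gives $c_i\le(p\cdot\one)/d$. By complementary slackness,
\[
p\cdot\one=p\cdot y(z^*)+\sum_{g<m}p_g\sigma^*_g=\sum_ic_i+m-1\le\frac nd\,(p\cdot\one)+m-1.
\]
Since $d-n=m-1>0$, this gives $p\cdot\one\le d$. Thus $p_g\le d$ and $c_i\le1$, and both claims follow.
\end{proof}

The next lemma is a known consequence of iterative relaxation~\citep[see][]{KLS12}. We include its short proof. It makes no error on good $m$, which is why $m-1$ reserves suffice.

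\begin{lemma}\label{lem:round}
Let $s\in\R_{>0}^{m-1}$ and a fractional selection $z$ be rational, and suppose that $\sum_{g<m}x_g/s_g\le1$ whenever $z_{i,x}>0$. In polynomial time, one can find an integral selection $\hat z$ with $y_m(\hat z)\le y_m(z)$ and $y_g(\hat z)\le y_g(z)+s_g$ for all $g<m$.
\end{lemma}

\begin{proof}
Start with $\hat z=z$ and $H=[m-1]$, and repeat the following. Consider the polytope of fractional selections that are supported within $\supp\hat z$ and have load $y_g(z)$ on each $g\in H$. Replace $\hat z$ by a vertex of this polytope that minimizes $y_m$. Then $|\supp\hat z|\le n+|H|$. If $H$ is empty, $\hat z$ is integral and we stop. Otherwise,
\[
\sum_{g\in H}\ \sum_{(i,x)\in\supp\hat z}(1-\hat z_{i,x})\frac{x_g}{s_g}
\le\sum_{(i,x)\in\supp\hat z}(1-\hat z_{i,x})=|\supp\hat z|-n\le|H|.
\]
So some $g\in H$ satisfies $\sum_{(i,x)\in\supp\hat z}x_g\le y_g(z)+s_g$. Remove this $g$ from $H$. The support never grows, so the load of $g$ stays within the claimed bound. The load of good $m$ never increases, and the procedure solves $m$ linear programs.
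\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
By Lemma~\ref{lem:reserve}, we may add the constraints $\sigma_g\ge1/d$ to \eqref{eq:program}. On the resulting rational polytope, the objective has partial derivatives at most $d$ and is $1$-strongly concave in $\sigma$. The ellipsoid method~\citep{GLS88} finds a feasible point with value within $\eta^2/8$ of the optimum, in time polynomial in the input size and $\log(1/\eta)$. Strong concavity gives $\|\sigma-\sigma^*\|_2\le\eta/2$, so $s_g=\sigma_g+\eta/2$ satisfies the requirement of line~1.

Since $s\ge\sigma^*$, Lemma~\ref{lem:reserve} shows that line~2 deletes no bundle used by $z^*$. Also, $y_g(z^*)\le1-\sigma_g^*\le1+\eta-s_g$ for $g<m$. The linear program in line~3 is therefore feasible. By Lemma~\ref{lem:round}, every load of the output is at most $1+\eta$. These loads are multiples of $1/Q$, so they are at most $1$.
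\end{proof}

In the model of \citet{AHLZ26}, suitable lists can be computed from the valuations.

\begin{corollary}
For explicitly given rational separable piecewise-linear valuations and any $\varepsilon>0$, an allocation with $v_i(A_i)\ge(1-\varepsilon)\MMS_i(n+m-1)$ for all $i$ can be found in time polynomial in the input size and $1/\varepsilon$.
\end{corollary}

\begin{proof}
Assume $\varepsilon<1$ and let $\kappa=\lceil2/\varepsilon\rceil$. Fix an agent $i$ and a guess $\tau>0$. Put $\delta=\tau/(\kappa m)$ and $T=(\kappa-1)m$. For $0\le\ell\le T$, let $c_{g,\ell}$ be the least amount of good $g$ that is worth at least $\ell\delta$, if there is one. Consider the bundles $(c_{1,\ell_1},\dots,c_{m,\ell_m})$ with $\sum_g\ell_g=T$. Each is worth at least $(1-1/\kappa)\tau$. They correspond to the paths from $(0,0)$ to $(m,T)$ in a layered graph with nodes $(g,\ell_1+\dots+\ell_g)$. Linear programming decides whether some unit flow in this graph consumes at most $1/d$ of every good. If so, a path decomposition of the flow gives a list $X_i$ of polynomial size to which Theorem~\ref{thm:algorithm} applies.

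Such a flow exists if $\tau\le\MMS_i(d)$. Indeed, each part $x$ of an optimal partition has $\sum_g\lfloor v_i(g,x_g)/\delta\rfloor\ge T$, so it contains one of our bundles. Send flow $1/d$ along each of the corresponding paths.

Once we fix the linear piece used by each part on each good, $\MMS_i(d)$ is the value of a linear program of polynomial size. So it is either zero or at least $2^{-L}v_i(\one)$, where $L$ is polynomial in the input size. Try the guesses $\tau=(1-1/\kappa)^jv_i(\one)$ for $0\le j\le\kappa L$ and keep the largest that succeeds. The resulting bundles are worth at least $(1-1/\kappa)^2\MMS_i(d)\ge(1-\varepsilon)\MMS_i(d)$. If $v_i(\one)=0$ or no guess succeeds, the share is zero and we take $X_i=\{0\}$.
\end{proof}

\subsection{A Large Number of Goods}

By Theorem~\ref{thm:impossible}, a guarantee that is independent of $m$ must be approximate and must restrict the valuations. We show that it is enough to restrict complementarities. For $T\subseteq M$, let $x_{-T}$ be the bundle $x$ with the coordinates in $T$ set to zero.

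\begin{definition}[Complementarity degree]\label{def:degree}
A valuation $v$ has \emph{complementarity degree} at most $r$ if, for every bundle $x$, there is $w\in\R^m_{\ge0}$ with $w\cdot\one\le1$ such that
\[
v(x_{-T})\ge\Bigl(1-r\sum_{g\in T}w_g\Bigr)v(x)\qquad\text{for all }T\subseteq M.
\]
\end{definition}

A sum of non-negative terms, each depending on at most $r$ goods, has degree at most $r$. To see this when $v(x)>0$, let $w_g$ be the total value at $x$ of the terms involving $g$, divided by $rv(x)$. A finite maximum of such sums also has degree at most $r$; these are the divisible analogues of the MPH-$r$ valuations of \citet{MPH15}. Separable valuations have degree at most $1$.

\begin{theorem}\label{thm:many}
Let $r$ and $d$ be positive integers. If all valuations have complementarity degree at most $r$, then some allocation satisfies
\[
v_i(A_i)\ge\Bigl(1-\frac{36rn}{d}\Bigr)\MMS_i(d)\qquad\text{for all }i\in N.
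\]
For $n\ge2$ and $d\ge rn$, no factor above $1-\frac{r(n-1)}{2d}$ can be guaranteed for all $m$.
\end{theorem}

We first choose parts that interfere little with one another. The proof adapts the barrier potential of \citet{BSS12}.

\begin{lemma}\label{lem:interference}
For each $i\in N$, let $(x^{i,k})_{k\in[d]}$ be a $d$-partition, and let $w^{i,k}\in\R^m_{\ge0}$ satisfy $w^{i,k}\cdot\one\le1$. One can choose a pair $(x^i,w^i)=(x^{i,k_i},w^{i,k_i})$ for each agent so that $w^i\cdot\sum_{j\ne i}x^j\le18n/d$ for all $i$.
\end{lemma}

\begin{proof}
Let $\bar w^j=\frac1d\sum_kw^{j,k}$. The agents choose in the order $1,\dots,n$. Each agent $j$ has a counter $c_j$, initially zero. When agent $i$ chooses, $c_j$ increases by
\[
Y_j=d\,w^j\cdot x^i\quad(j<i),\qquad Y_i=0,\qquad Y_j=d\,\bar w^j\cdot x^i\quad(j>i).
\]
After $i$ choices, define the gaps $s_j=3(n+i)-c_j$. We maintain that all gaps are positive and $\sum_j1/s_j\le1/3$. This holds for $i=0$.

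Consider the turn of agent $i$. Let $s_j$ be the current gaps and $t_j=s_j+3$. At this point $c_i=d\,\bar w^i\cdot\sum_{j<i}x^j$. If $k_i$ is uniformly random, then $\mathbb E[Y_j]\le1$ for all $j$. Define
\[
\alpha=\sum_j\frac{Y_j}{t_j},\qquad
\beta=\frac{\sum_jY_j/t_j^2}{3\sum_j1/t_j^2},\qquad
\gamma=\frac{d\,w^i\cdot\sum_{j<i}x^j}{3c_i}.
\]
If $c_i=0$, the numerator of $\gamma$ is always zero and we set $\gamma=0$. We have $\mathbb E[\alpha]<1/3$, $\mathbb E[\beta]\le1/3$ and $\mathbb E[\gamma]\le1/3$. Choose $k_i$ with $\alpha+\beta+\gamma<1$. The new gaps satisfy $t_j-Y_j\ge(1-\alpha)t_j>0$. Since $\beta<1-\alpha$,
\[
\sum_j\Bigl(\frac1{t_j-Y_j}-\frac1{t_j}\Bigr)
\le\frac1{1-\alpha}\sum_j\frac{Y_j}{t_j^2}
\le\sum_j\frac3{t_j^2}
\le\sum_j\Bigl(\frac1{s_j}-\frac1{t_j}\Bigr).
\]
So the invariant is preserved, and every final counter is below $6n$.

Since $\gamma<1$, the quantity $d\,w^i\cdot\sum_{j<i}x^j$ is at most three times the value of $c_i$ at the turn of agent $i$. The quantity $d\,w^i\cdot\sum_{j>i}x^j$ is the later increase of $c_i$. Their sum is at most three times the final counter, and hence at most $18n$.
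\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Apply Lemma~\ref{lem:interference} to partitions that attain $\MMS_i(d)$, with the weights from Definition~\ref{def:degree}. Let $T_i=\{g:\sum_{j\ne i}x^j_g>1/2\}$ and $A_i=x^i_{-T_i}$. Then $\sum_{g\in T_i}w^i_g\le36n/d$, which gives the claimed value. To check feasibility, fix a good $g$. If $g\notin T_i\cup T_{i'}$ for two distinct agents, then
\[
\sum_jx_g^j\le\sum_{j\ne i}x_g^j+\sum_{j\ne i'}x_g^j\le1.
\]
Otherwise at most one agent receives any of $g$.

For the impossibility, let $t=\lceil d/(r(n-1))\rceil\le2d/(r(n-1))$. Take $(n-1)t$ disjoint blocks of $r$ goods, and associate $t$ blocks with each agent $i<n$. She gains $1/t$ for each of her blocks in which she holds at least $1/d$ of every good, so $\MMS_i(d)=1$. Agent $n$ gains $1$ for each whole good. There are at least $d$ goods, so $\MMS_n(d)\ge1$. Either agent $n$ gets value zero, or she holds a whole good and some other agent gets at most $1-1/t$.
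\end{proof}

\section{EF and Approximately Pareto Optimal Allocations}\label{sec:ef}

Splitting every good equally is envy-free, but it may be worthless to everyone. We ask how efficient an envy-free allocation can be. In the spirit of the coefficient of resource utilization of \citet{Debreu51}, we measure inefficiency in units of goods.

\begin{definition}[EF]
A (partial) allocation $A$ is \emph{envy-free} if $v_i(A_i)\ge v_i(A_j)$ for all $i,j\in N$.
\end{definition}

\begin{definition}[$\rho$-PO]
Let $\rho\in(0,1]$. A (partial) allocation $A$ is \emph{$\rho$-PO} if there are no $\lambda<\rho$ and bundles $A'_1,\dots,A'_n$ such that $\sum_iA'_i\le\lambda\one$ and $v_i(A'_i)>v_i(A_i)$ for all $i$.
\end{definition}

For continuous valuations, $1$-PO is weak Pareto optimality. If more of every good is always strictly better, then writing $v_i(A'_i)\ge v_i(A_i)$ in the definition gives the same notion, since a little of the unused supply can be added to every bundle.

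We begin with a limit on what envy-free allocations can achieve.

\begin{theorem}\label{thm:eflower}
For all $2\le m\le n$, there is an instance with continuous valuations in which no EF allocation is $\bigl(1-\frac{m}{300n}\bigr)$-PO.
\end{theorem}

The construction uses two special agents and two goods. For a non-zero $h\in\R^2_{\ge0}$, let $L_h(x)=\max\{t:th\le x\}$. Let $\beta=1.04$ and $u_i(x)=\max_hw_i(h)L_h(x)$, where $h$ ranges over the four vectors below.
\[
\begin{array}{c|cccc}
h&a=(1,0)&a'=(0,1)&c=(\frac23,\frac13)&c'=(\frac13,\frac23)\\[2pt]\hline
w_1(h)&1&\beta^2&\beta&\beta^3\\
w_2(h)&\beta&\beta^3&1&\beta^2
\end{array}
\]

\begin{lemma}\label{lem:gadget}
Suppose that $u_1(x)\ge u_1(y)$, $u_2(y)\ge u_2(x)$ and $x+y\le(s,s)$. Then there are $x',y'\ge0$ with $u_1(x')\ge u_1(x)$, $u_2(y')\ge u_2(y)$ and $x'+y'\le0.99\,(s,s)$.
\end{lemma}

\begin{proof}
Choose $h,h'$ from the table and $\sigma,\tau\ge0$ such that $\sigma h\le x$, $\tau h'\le y$, $u_1(x)=w_1(h)\sigma$ and $u_2(y)=w_2(h')\tau$. The absence of envy gives
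\begin{equation}\label{eq:noenvy}
w_1(h)\sigma\ge w_1(h')\tau,\qquad w_2(h')\tau\ge w_2(h)\sigma.
\end{equation}
In particular, $\max\{\sigma,\tau\}\le\beta^3\min\{\sigma,\tau\}$.

\paragraph{Case 1: $h+h'\ne(1,1)$.}
Some coordinate of $h+h'$ is at least $4/3$, so $\min\{\sigma,\tau\}\le3s/4$. Take $x'=\beta\sigma a'$ and $y'=\beta^2\tau a$, which are worth at least $\beta^3\sigma$ and $\beta^3\tau$ to their owners. They use at most $\frac34\beta^5s\le0.99s$ of each good.

\paragraph{Case 2: $\{h,h'\}=\{a,a'\}$.}
Both agents weigh $a'$ exactly $\beta^2$ times as much as $a$. By \eqref{eq:noenvy}, the vectors $\sigma h$ and $\tau h'$ are $ta$ and $t\beta^{-2}a'$ in some order, for some $t\le s$. In either order, $u_1(x)=t$ and $u_2(y)=\beta t$. Take $x'=(t/\beta)c$ and $y'=(t/\beta)c'$. They use $t/\beta\le0.99s$ of each good.

\paragraph{Case 3: $\{h,h'\}=\{c,c'\}$.}
In the same way, the two vectors are $tc$ and $t\beta^{-2}c'$ in some order. Thus $u_1(x)=\beta t$, $u_2(y)=t$ and $s\ge t(2+\beta^{-2})/3$. Take $x'=(t/\beta)a'$ and $y'=(t/\beta)a$. They use $t/\beta\le\frac{3\beta}{2\beta^2+1}s\le0.99s$ of each good.
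\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eflower}]
Split the agents as evenly as possible into $\lfloor m/2\rfloor$ groups. Every group has a size $k$ with $1\le k-1<3n/m$. Each group values only its own pair of goods. Two of its members have valuations $u_1$ and $u_2$, and the other $k-2$ have the valuation $\min\{x_1,x_2\}$.

Fix an EF allocation and a group, and restrict all bundles to the goods of that group. Let $x,y$ be the bundles of the two special agents, and let $s$ be the larger coordinate of $x+y$. By EF, the other members all have the same value $t$; set $t=0$ if $k=2$. Each of them holds at least $(t,t)$, so $U=s+(k-2)t\le1$. By EF and homogeneity,
\[
t\,u_1(1,1)\le u_1(x)\le s\,u_1(1,1).
\]
Hence $t\le s$ and $U\le(k-1)s$. Give the special agents the bundles from Lemma~\ref{lem:gadget}, and give $(t,t)$ to each other member. No value decreases, and the amount used of each good is at most
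\[
U-\frac s{100}\le1-\frac1{100(k-1)}<1-\frac m{300n}.
\]
Do this in every group. Adding a sufficiently small amount of every good to every bundle keeps the strict inequality and makes all agents strictly better off.
\end{proof}

A loss of this order is also sufficient, even when the optimal maximin guarantee is required as well.

\begin{theorem}\label{thm:ef}
For continuous non-decreasing valuations, there is an allocation that is EF, $1$-out-of-$(n+m-1)$ MMS and $\frac n{n+m-1}$-PO. Moreover, no non-empty coalition $C\subseteq N$ can make all its members strictly better off by dividing $\lambda\one$ among themselves, for any $\lambda<\frac{|C|}{n+m-1}$.
\end{theorem}

We first find supporting prices. This step does not need continuity.

\begin{lemma}\label{lem:prices}
For non-decreasing upper semicontinuous valuations, there are prices $p\ge\one$ with $p\cdot\one=n+m-1$ and a partial allocation $A$ such that, for every $i\in N$:
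\begin{enumerate}[label=(\roman*)]
\item $p\cdot A_i\le1$;
\item $v_i(A_i)\ge v_i(y)$ for every bundle $y$ with $p\cdot y<1$;
\item $v_i(A_i)\ge\MMS_i(n+m-1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:market} with all $b_i=1$. Let $D_i(p)$ be the set of bundles that satisfy (i)--(iii) in place of $A_i$. Every $(n+m-1)$-partition has a part that costs at most $1$. So a maximizer of $v_i$ on the compact set $\{x\in[0,1]^m:p\cdot x\le1\}$ belongs to $D_i(p)$.

To see that $D_i$ is closed, let $(p^k,x^k)\in D_i$ converge to $(p,x)$. Condition (i) passes to the limit, and so does (iii) by upper semicontinuity. If $p\cdot y<1$, then $p^k\cdot y<1$ for large $k$. For these $k$ we have $v_i(x^k)\ge v_i(y)$, and upper semicontinuity gives $v_i(x)\ge v_i(y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ef}]
Take $p$ and $A$ from Lemma~\ref{lem:prices}. If $p\cdot y\le1$, then $v_i(A_i)\ge v_i(ty)$ for all $t\in[0,1)$, and so $v_i(A_i)\ge v_i(y)$ by continuity. Each agent thus holds a favorite affordable bundle, and $A$ is EF by (i). Suppose that a coalition $C$ strictly improves using $\lambda\one$. By (ii), each of its new bundles costs at least $1$, so $|C|\le\lambda(n+m-1)$. This proves the claim about coalitions, and $C=N$ gives the efficiency guarantee.

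These guarantees and the MMS guarantee persist if no agent's value decreases. It remains to distribute $R=\one-\sum_iA_i$ without creating envy or lowering a value. We use the envy-cycle procedure of \citet{LMMS04}. Let $\omega_K$ be the largest change in any valuation between two bundles at $\ell_\infty$-distance at most $1/K$. By uniform continuity, $\omega_K\to0$. Repeat the following $K$ times: rotate bundles along envy cycles until none remains, and then add $R/K$ to the bundle of an agent whom nobody envies. Both operations keep all envy at most $\omega_K$, and neither lowers an agent's value. Any limit point of the resulting allocations as $K\to\infty$ has the required properties.
\end{proof}

\subsection{Goods with Indivisible Copies}

Suppose now that good $g$ consists of $s_g$ identical indivisible items, and that valuations are arbitrary monotone functions of multisets of items. Maximin shares and $\rho$-PO are defined using integral bundles. A (partial) allocation is \emph{EF1} if any envy disappears when some item is removed from the envied bundle. It is \emph{EFX} if any envy disappears whichever item is removed.

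\begin{corollary}\label{cor:copies}
For monotone valuations over indivisible items of $m$ types, there is an EF1 allocation that is $1$-out-of-$(n+m-1)$ MMS and $\frac n{n+m-1}$-PO. There is also a partial EFX allocation with both guarantees.
\end{corollary}

\begin{proof}
Let a bundle $x$ be worth as much as the multiset with $\lfloor s_gx_g\rfloor$ items of each type $g$. These valuations are non-decreasing and upper semicontinuous. Apply Lemma~\ref{lem:prices} and round every bundle down to whole items, which preserves (i)--(iii). All prices are positive, so removing any item from any bundle leaves a cost below $1$. By (ii), the partial allocation is EFX. The efficiency guarantee follows from (ii) as in Theorem~\ref{thm:ef}. Finally, the envy-cycle procedure hands out the remaining items one at a time, preserving EF1 and lowering no agent's value.
\end{proof}

The number of parts is optimal here too: take $s_g=d\,k_g$ in the proof of Theorem~\ref{thm:impossible}.

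\section{Discussion}

For $n\ge2$ agents with monotone upper semicontinuous valuations over $m$ divisible goods, the least number of parts for which maximin shares can always be met is $n+m-1$. For continuous valuations, the same $m-1$ extra shares also pay for exact envy-freeness and near-efficiency. So when agents far outnumber goods, almost all of the guarantees of the convex theory remain available.

Several questions remain. Our algorithm delivers the share guarantee, whereas our proof of envy-freeness uses a fixed point, and we do not know the complexity of achieving both. The bounds on the efficiency of EF allocations match only up to a constant factor, and only for $m\le n$. It would also be valuable to determine the exact ratio in Theorem~\ref{thm:many}. That theorem says nothing when $d=n$, which is the setting of the $1/n$ conjecture of \citet{AHLZ26}.

\end{document}
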